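# Dead Ends in Agglomerative Clustering with Constraints: Exact Algorithms, Kernels and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under constraints, agglomerative clustering can halt at a dead end: no two clusters may be joined, yet a feasible clustering with fewer clusters exists. We study how hard it is to foresee this. For any constraints that can be checked one cluster at a time in polynomial time, we decide in time $(6r+3)^n n^{O(1)}$ whether $n$ points have a dead end with exactly $r$ more clusters than necessary. The proof uses a piercing theorem for unions of two intervals. Under the Exponential Time Hypothesis (ETH), the base must grow polynomially with $r$, even for cannot-link constraints alone.

For cannot-link constraints, the largest number of clusters at which joining can halt is the achromatic number of the constraint graph. We decide whether it is at least $k$ in time $2^{O(k^2\log k)}+n^{O(1)}$, and show that ETH excludes both $2^{o(k^2)}n^{O(1)}$ and $n^{o(n)}$. We also reduce every instance to $k^{O(\log k)}$ points in polynomial time. A polynomial bound is impossible unless coNP ⊆ NP/poly, and our exponent is optimal up to a constant factor unless coNP has nondeterministic circuits of quasi-polynomial size.

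## 1 Introduction and Motivation

An agglomerative algorithm builds a dendrogram by repeatedly joining two clusters. Davidson and Ravi [5] added must-link (ML), cannot-link (CL), $\delta$ and $\epsilon$ constraints to this process. They found that CL constraints can make it stop too early. With CL$(a,b)$, CL$(b,c)$ and CL$(c,d)$, for example, the two clusters $\{a,c\},\{b,d\}$ are feasible, but an algorithm that first joins $a$ and $d$ is left with three. Their work identifies the *types* of constraints that can cause dead ends and leaves open how to deal with them. We take up the question a user meets first: can a *given* constraint set cause a dead end, and how many levels of the dendrogram can be lost?

For CL constraints this is a question about graph coloring. The clusterings at which joining halts are the *complete colorings* of the constraint graph. Their sizes range from the chromatic number $\chi$ to the *achromatic number* $\psi$ [10]. Deciding whether $\psi\ge k$ is **NP**-complete [20], but takes linear time for fixed $k$ [7].

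Jana et al. [12] recently gave a $2^{O(k^5)}$ dependence on $k$, and polynomial kernels for graphs of bounded degeneracy. (A *kernel* is an equivalent instance, computed in polynomial time, whose size depends only on $k$.) For general graphs, a bound of Máté [15] gives a kernel of size $k^{O(k)}$. Christen and Selkow [3] characterized the graphs with $\chi=\psi$ in every induced subgraph. Zaker [21] showed that it is hard to recognize the graphs on which first-fit coloring is always optimal.

The fewest clusters can be found in time $2^n n^{O(1)}$ [1], because feasibility concerns one cluster at a time. A dead end is a condition on every *pair* of clusters, and we know of no earlier general bound in terms of $n$ better than the $n^{O(n)}$ cost of listing partitions. Table 1 summarizes our results.

| Question | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Time to detect a dead end losing $r$ levels | $n^{O(n)}$ | $(6r+3)^n$ | $(r+1)^{\Omega(n)}$ for each fixed $r$ |
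| Time for $\psi\ge k$, in terms of $n$ | $n^{O(n)}$ | – | not $n^{o(n)}$ |
| Time for $\psi\ge k$, in terms of $k$ | $2^{O(k^5)}$ [12] | $2^{O(k^2\log k)}$ | not $2^{o(k^2)}$ |
| Kernel size for $\psi\ge k$ | $k^{O(k)}$ [15] | $k^{O(\log k)}$ | $k^{\Omega(\log k)}$ |

**Table 1.** Results for Dead-End Problems. Running times omit polynomial factors. The first three lower bounds assume ETH, and the last uses the assumption in Theorem 6(b).

We begin by defining the problems. We then show that a dead end losing few levels consists of a few optimal clusterings and a few exceptional clusters, which yields our first algorithm. Next we prove the corresponding lower bounds. Finally, we turn to large data sets with few clusters.

In what follows, logarithms are to base 2, $O^*$ hides factors polynomial in $n$, and $N(Y)$ is the set of vertices with a neighbor in $Y$.

## 2 Dead-End Problems for Hierarchical Clustering

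Let $S$ be a set of $n$ points. We call a constraint set *cluster-wise* if a partition of $S$ is feasible exactly when each cluster is *admissible*, and admissibility of a nonempty set can be tested in polynomial time. Every combination of the following four types from [5] is cluster-wise:

- **ML:** the cluster contains both or neither of two given points.
- **CL:** it does not contain both of two given points.
- **$\delta$:** its points are at distance at least $\delta$ from all points outside it.
- **$\epsilon$:** unless it is a singleton, each of its points is within $\epsilon$ of another of its points.

Bounds on cluster size or diameter also qualify.

Following [5], a feasible clustering is *irreducible* if no two of its clusters have an admissible union. Let $\kappa(A)$ be the fewest admissible sets that partition $A\subseteq S$. We put $\kappa(\emptyset)=0$, and $\kappa(A)=\infty$ if there is no such partition. A feasible clustering with $k$ clusters has *gap* $k-\kappa(S)$. A *dead end* is an irreducible clustering with positive gap.

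**Definition 1.** *Dead-End problem* (DE)

*Instance:* A set $S$, cluster-wise constraints and an integer $r\ge1$.

*Question:* Is there a dead end with gap exactly $r$?

**Definition 2.** *Achromatic Number problem* (AN)

*Instance:* A graph $G$ of CL constraints and an integer $k$.

*Question:* Is there an irreducible clustering with at least $k$ clusters, that is, is $\psi(G)\ge k$?

With CL constraints alone, every irreducible clustering is reached by single, complete and centroid linkage for some data. It suffices to place the clusters in unit intervals that are far apart on a line. Hence $\chi=\psi$ says exactly that these algorithms are safe whatever the distances.

We use two standard facts. First, complete colorings exist for every number of colors between $\chi$ and $\psi$ [10]. So for CL constraints, DE asks whether $\psi\ge\chi+r$.

Second, call $k$ disjoint nonempty independent sets a *$k$-witness* if every two are joined by an edge. Then $\psi\ge k$ if and only if there is a $k$-witness. Indeed, we can add the other vertices as singletons and join clusters until no join is possible, and no two sets of the witness are ever joined.

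## 3 Using the Gap to Find Dead Ends

In this section the constraints are arbitrary cluster-wise constraints. Our aim is to avoid checking most pairs of clusters. We rely on the following result, which builds on the topological method of Tardos [18].

**Kaiser's Theorem [13].** *Consider a finite family of nonempty sets, each a union of at most two closed intervals of the real line. If no $r+1$ members are pairwise disjoint, then some set of at most $3r$ points meets every member.*

Given a feasible clustering $C_1,\dots,C_k$, call a set $T$ of indices *tight* if $\kappa(\bigcup_{i\in T}C_i)=|T|$.

**Lemma 1.** *If the clustering has gap $r$, we can remove at most $3r$ indices and divide the rest into at most $3r+1$ groups so that each group, and each union of two groups, is tight.*

**Proof:** The clusters of a non-tight set can be replaced by fewer admissible sets. Doing this for $r+1$ disjoint non-tight sets would give a feasible clustering with fewer than $\kappa(S)$ clusters. So at most $r$ non-tight sets are pairwise disjoint.

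Consider the unions of at most two closed intervals with endpoints in $\{1,\dots,k\}$ whose integer points form a non-tight set. By Kaiser's Theorem, at most $3r$ points meet all of them. This remains true after the points are rounded down to integers. Remove these indices, and take the maximal runs of remaining indices as the groups. The intervals spanned by one or two runs contain no removed index, so their integer points form a tight set. □

The algorithm in Figure 1 guesses the removed clusters and the *points* covered by each group. It does not need to guess the clusters inside a group.

> **FindDeadEnd**$(S,r)$
>
> 1. Compute $\kappa(A)$ for all $A\subseteq S$. If $\kappa(S)=\infty$, return "no".
> 2. For each partition of $S$ into possibly empty sets $E_1,\dots,E_{3r},A_0,\dots,A_{3r}$, return "yes" if all of the following hold.
>    - (a) The nonempty $E_j$ are admissible, and no two of them have an admissible union.
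>    - (b) $\kappa(A_i\cup A_j)=\kappa(A_i)+\kappa(A_j)<\infty$ for all $i<j$.
>    - (c) Each $A_i$ has a partition into $\kappa(A_i)$ admissible sets, none of which has an admissible union with a nonempty $E_j$.
>    - (d) The number of nonempty $E_j$, plus $\sum_i\kappa(A_i)$, equals $\kappa(S)+r$.
> 3. Return "no".

**Fig. 1.** Detecting a Dead End with Gap $r$

**Theorem 1.** *For cluster-wise constraints, DE can be solved in time $O^*((6r+3)^n)$.*

**Proof:** Given a dead end with gap $r$, apply Lemma 1. Let the $E_j$ be the removed clusters and the $A_i$ the unions of the groups. Tightness gives (b) and (d). Irreducibility gives (a), and (c) holds with the original clusters.

Conversely, suppose that a partition passes the tests. The nonempty $E_j$ and the sets from (c) form a feasible clustering, whose gap is $r$ by (d). By (a) and (c), no join involves an $E_j$. A join within $A_i$ would contradict the definition of $\kappa(A_i)$. A join between $A_i$ and $A_j$ would contradict (b). So the clustering is irreducible.

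The usual dynamic program over subsets finds a smallest partition of $A$ into sets from a polynomially testable family in time $O^*(3^{|A|})$. It performs Step 1 and test (c). We may assume $r\le n$. For each $i$, the sum of $3^{|A_i|}$ over all partitions in Step 2 is $(6r+3)^n$. □

**Corollary 1.** *For CL constraints, we can decide whether any dead end exists in time $O^*(9^n)$, and compute $\psi$ in time $O^*((6(\psi-\chi)+9)^n)$.*

**Proof:** The first task is the case $r=1$. For the second, try $r=1,2,\dots$ until the answer is "no". □

## 4 Dead Ends Under CL Constraints: Lower Bounds

We now show that the base in Theorem 1 must grow with $r$. By the sparsification lemma [11], ETH gives constants $\Delta$ and $c_0>0$ such that 3SAT with $N$ variables, each in at most $\Delta$ clauses, has no $O(2^{c_0N})$ algorithm. Repeating literals if necessary, we give every clause exactly three.

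Several reductions use the following device. Given a graph $G_0$ on $V$ and sets $H_1,\dots,H_m\subseteq V$, add for each $i$ exactly $|V\setminus H_i|+1$ vertices whose neighborhood in $V$ is $H_i$. Make all the added vertices one clique $K$. We say that the resulting graph $G$ *forces* the sets $H_i$.

**Lemma 2.** *We have $\psi(G)\ge|K|+k$ if and only if $G_0$ has a $k$-witness in which every set meets every $H_i$.*

**Proof:** Such a witness extends by the singletons of $K$. Conversely, a complete coloring with at least $|K|+k$ classes has $k$ classes that avoid $K$. A vertex added for $H_i$ can share its class only with vertices of $V\setminus H_i$, so one such vertex is alone in its class. Each class avoiding $K$ contains a neighbor of it, and hence meets $H_i$. □

### 4.1 Dead Ends with a Fixed Gap

**Theorem 2.** *For each fixed $r\ge1$, DE with CL constraints is **NP**-complete. Assuming ETH, there is a constant $c>0$ such that for no fixed $r\ge1$ can this problem be solved in time $O((r+1)^{cn})$.*

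**Proof:** Two complete colorings whose sizes differ by at least $r$ certify a "yes". We give one reduction for all $r$ and a more economical one for large $r$.

*Reduction for all $r$.* Take a formula with $N\ge2$ variables and $m$ clauses. Create a vertex for each literal, adjacent to its negation. Add a clique consisting of $N$ dummy vertices and one vertex per clause, and join each clause to its literals. The positive literals can share one dummy's color and the negative literals another's, so $\chi=N+m$.

A satisfying assignment gives a $(\chi+1)$-witness. The true literals form one set, each false literal goes with its own dummy, and the clauses are singletons.

Conversely, a complete coloring with more than $\chi$ classes has a class $T$ consisting only of literals. Each dummy's class must contain the negation of a member of $T$. Thus $T$ is a full assignment and all other literals lie with dummies. The clauses are therefore singleton classes, so $T$ satisfies them all.

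This handles $r=1$. Both $\chi$ and $\psi$ are additive when two disjoint graphs are connected by all possible edges. The four-vertex path has $\chi=2$ and $\psi=3$, so attaching $r-1$ copies in this way handles any $r$. The graph has at most $(\Delta+3)N+4r$ vertices. This proves **NP**-hardness, and also the ETH bound for any finite range of $r$.

*Reduction for large $r$.* We group variables and guess multiplicities, two ideas from Cygan et al. [4]. For an integer $b$ chosen below, divide the variables into *words* of $b$ variables, padding the last word. Divide the clauses into $\lceil m/b\rceil$ *batches* of at most $b$ clauses.

A word shares a batch with fewer than $q=3\Delta b^2$ other words. So we can greedily give each word $x$ a *type* $\tau(x)\in\{1,\dots,q\}$, with distinct types within every batch. Describe a literal by the type of its word, its position in that word and its sign. We use three kinds of *labels*:

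- *value labels* $(\tau,a)$ with $a\in\{0,1\}^b$;
- *type labels* $\tau$;
- *clause labels*, which are triples of literal descriptions.

There are $q2^b+q+(2qb)^3$ labels. Choose $b$ as large as possible with this number at most $r$, and add spare labels to reach exactly $r$. For large $r$ we have $b\ge\frac12\log(r+1)$.

A *pattern* is either a single label or a set $P$ of at least two labels such that:

1. $P$ has at most one value label of each type;
2. each clause label in $P$ has a literal made true by a value label in $P$;
3. if $P$ contains a type label $\tau$, its other members are value labels of type $\tau$.

Create a clique on the $r$ labels, a vertex for each word, and the following *checkers*:

- for each word $x$, one adjacent to $x$ and to the type label $\tau(x)$;
- for each batch, one adjacent to its words and to the labels of its clauses;
- for each label, one adjacent to that label alone.

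Let there be $h$ checkers, with $e$ incident edges in total. Consider any multiset of $h$ patterns of total size $e$ that includes all $r$ singletons. Add a clique with one vertex for each of these patterns, adjacent to the labels *outside* the pattern. Finally, force the set $H$ of all pattern vertices and labels.

For fixed $r$ this gives polynomially many graphs, at most $(h+1)^{2^r}$. Each has $O(N/b+r)$ vertices, with a constant depending only on $\Delta$.

In each graph, $K$ and the pattern vertices form a clique. Each label can share the color of its singleton pattern. The words can share the color of one vertex of $K$, and the checkers that of another. Hence $\chi=|K|+h$. By Lemma 2, $\psi\ge\chi+r$ if and only if the graph before forcing has an $(h+r)$-witness with exactly one vertex of $H$ in each set.

Suppose the formula is satisfiable. Put each word with the value label given by its type and assignment. The neighbors of any checker then lie with distinct labels, and these labels form a pattern. Take the multiset of these patterns, and put each checker with its own pattern vertex. The checker supplies exactly the edges to label sets that its pattern vertex lacks, so we have the required witness.

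Conversely, suppose that one of the graphs has such a witness. There are $e$ non-adjacent pairs consisting of a pattern vertex and a label. Each pair needs its own checker edge between the two sets, so every checker edge serves a different pair. Every checker is adjacent to a label. It therefore lies with the vertex of some pattern $P$, and its neighbors lie with distinct labels of $P$.

For the checker of a word $x$, condition 3 shows that $x$ lies with a value label of type $\tau(x)$. These labels define an assignment. For the checker of a batch, $P$ contains the labels of its clauses and the value labels of its words. By conditions 1 and 2, the assignment satisfies the batch.

An $O((r+1)^{cn})$ algorithm would thus decide the formula in time $2^{O(cN)}$ times a polynomial, where the constant in the exponent depends only on $\Delta$. For small $c$ this contradicts ETH. □

### 4.2 Dead Ends with an Unrestricted Gap

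Under ETH, no $N^{o(N)}$ algorithm decides whether a graph $F$ is isomorphic to a subgraph of an $N$-vertex graph $F'$ [4]. The pairing used below resembles the Cross Matching problem of Fomin et al. [8].

**Theorem 3.** *Assuming ETH, AN cannot be solved in time $n^{o(n)}$.*

**Proof:** Pad $F$ to $N$ vertices with isolated vertices. Let $G_0$ be the disjoint union of $F'$ and the complement of $F$, and force both vertex sets. The result has $4N+2$ vertices.

An $N$-witness whose sets meet both sides consists of pairs $\{v,\pi(v)\}$ for a bijection $\pi:V(F)\to V(F')$. The pairs of $u$ and $v$ are joined exactly when $uv\notin E(F)$ or $\pi(u)\pi(v)\in E(F')$. So the pairs form a witness exactly when $\pi$ embeds $F$ in $F'$. Now apply Lemma 2. □

## 5 Using the Number of Clusters to Shrink the Data Set

In applications $k$ is often much smaller than $n$. This section treats AN in that setting. We assume $2\le k\le n$.

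### 5.1 An Algorithm and a Kernel

We first remove a few points so that the feasible clusters on the others have a short description. The search step below is that of Tsukiyama et al. [19], and the use of matchings to build complete colorings follows [14, 15].

**Lemma 3.** *In polynomial time we can either establish $\psi(G)\ge k$, or find a set $X$ with $|X|\le k^4$ and independent sets $I_1,\dots,I_t$, with $1\le t<k$, such that every independent set of $G-X$ lies in some $I_j$.*

**Proof:** Compute any irreducible clustering. Unless it establishes $\psi\ge k$, it is a proper coloring with fewer than $k$ colors.

Start with $X=\emptyset$. While $G-X$ has a nonempty independent set contained in no earlier $I_i$, do the following.

1. Extend it to a maximal independent set $I_j$ of $G-X$.
2. Choose a minimal nonempty $B_j\subseteq I_j$ with $N(B_j)=N(I_j)$, taking neighborhoods in $G$.
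3. Add $B_j$ to $X$.

The loop condition can be tested in polynomial time. If $J$ is a minimal qualifying set and $v\in J$, then $J\setminus\{v\}$ is empty or lies in some $I_i$. So it suffices to try, for $v\notin X$, the sets $\{v\}$ and $\{v\}\cup(I_i\setminus(X\cup N(v)))$.

The sets $B_j$ form a witness. To see this, let $i<j$ and take $v\in I_j\setminus I_i$. Maximality of $I_i$ gives $v\in N(I_i)=N(B_i)$. So some $u\in B_i$ lies in $N(I_j)=N(B_j)$. We may therefore stop if $k$ rounds occur.

We may also stop if some $|B_j|\ge k^3$. By minimality, each member of $B_j$ has a neighbor adjacent to no other member. At least $k^2$ of these neighbors share a color, which gives an induced matching with $k^2$ edges. Assigning one edge to each pair of $k$ sets gives a $k$-witness.

If neither event occurs, the loop ends with the required sets. □

Put $s=\lceil\log k\rceil$. Let $\mathcal A$ be the family of sets $I_j\setminus(X\cup N(Y))$ with $Y\subseteq X$ and $|Y|\le s$. It has at most $k(k^4+1)^s=k^{O(\log k)}$ members. The next lemma shows that $s$ points nearly determine which further points a cluster can accept.

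**Lemma 4.** *If $\psi(G)\ge k$, there are a $k$-witness $C_1,\dots,C_k$ and sets $A_1,\dots,A_k\in\mathcal A$ such that, for every $i$, we have $|C_i|<k$, $C_i\setminus X\subseteq A_i$ and $|A_i\cap N(C_i\cap X)|\le k^3$.*

**Proof:** Choose a witness with the fewest vertices in $X$ and, subject to that, the fewest vertices overall. Each set needs only one vertex for each other set, so $|C_i|\le k-1$.

Fix $i$, and choose $I=I_j\setminus X$ containing $C_i\setminus X$. Start with $Y=C_i\cap X$. A *private neighbor* of $y\in Y$ is a vertex of $I$ whose only neighbor in $Y$ is $y$. While some $y$ has fewer than $k^2$ private neighbors, delete it from $Y$. Then put $A_i=I\setminus N(Y)$.

This set contains $C_i\setminus X$. Each vertex of $A_i\cap N(C_i\cap X)$ was private when its last neighbor was deleted, so there are at most $k^3$ of them. It remains to prove that $|Y|\le s$.

Suppose not, and take distinct $y_1,\dots,y_s\in Y$. The witness has at most $k^2-k$ vertices, so each $y_a$ has a set $P_a$ of $k$ private neighbors outside it. For $l\ne i$, let $\sigma_l$ be the set of indices $a$ for which $C_l$ has a neighbor in $P_a$. Since $2^s\ge k$, some $\sigma\subseteq\{1,\dots,s\}$ differs from every $\sigma_l$. Replace $C_i$ by the nonempty independent set
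$$C_i'=\{y_a:a\in\sigma\}\cup\bigcup_{a\notin\sigma}P_a .$$

If $\sigma_l\not\subseteq\sigma$, then $C_l$ is already joined to $C_i'$. Otherwise take $a\in\sigma\setminus\sigma_l$ and add an unused vertex of $P_a$ to $C_l$. This keeps $C_l$ independent and joins it to $y_a$. We obtain a witness with fewer vertices in $X$, a contradiction. □

**Theorem 4.** *AN has a kernel with $k^{O(\log k)}$ vertices, and can be solved deterministically in time $2^{O(k^2\log k)}+n^{O(1)}$.*

**Proof:** Apply Lemma 3, and assume that it returns $X$ and the sets $I_j$. Let $\mathcal B$ consist of the members of $\mathcal A$ and the singletons of $X$, and put $p=2k^3$.

For each $A,A'\in\mathcal B$, we mark $O(p^2)$ adjacent pairs $(a,a')\in A\times A'$ that are representative in the sense of Monien [17]:

($*$) If $|Z|,|Z'|\le p$ and some adjacent pair has $a\notin Z$ and $a'\notin Z'$, then so does a marked pair.

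To do this, regard $A$ and $A'$ as disjoint sides of a bipartite graph and find a maximal matching. If it has more than $2p$ edges, mark $2p+1$ of them. Otherwise its at most $4p$ endpoints cover all pairs, and we mark $p+1$ pairs at each endpoint, or all of them if there are fewer. In both cases ($*$) holds.

Suppose $\psi(G)\ge k$ and take the sets from Lemma 4. The set
$$U_i=(C_i\cap X)\cup\bigl(A_i\setminus N(C_i\cap X)\bigr)$$
is independent and contains $C_i$. We process the pairs $i<j$ in turn, enlarging each $C_i$ within $U_i$ and keeping the sets disjoint.

Take an edge $uv$ with $u\in C_i$ and $v\in C_j$. Let $A=\{u\}$ if $u\in X$, and $A=A_i$ otherwise. Let $Z$ consist of $A\setminus U_i$ and all vertices now in witness sets other than $C_i$. Define $A'$ and $Z'$ in the same way from $v$ and $j$.

Each step adds at most two vertices, so $|Z|,|Z'|\le k^3+2k^2\le p$. Since $u\notin Z$ and $v\notin Z'$, property ($*$) gives a marked pair $(a,a')$ with $a\notin Z$ and $a'\notin Z'$. Add $a$ to $C_i$ and $a'$ to $C_j$. At the end, the endpoints of the selected pairs form a $k$-witness by themselves.

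Hence the subgraph induced by the endpoints of all marked pairs is an equivalent instance. It has $O(|\mathcal B|^2p^2)=k^{O(\log k)}$ vertices. Marking takes polynomial time when $n\ge k(k^4+1)^s$, and otherwise $G$ is already small enough.

To solve AN, try all $|\mathcal A|^k=2^{O(k\log^2k)}$ choices of $A_1,\dots,A_k$. For each $i<j$ there are then $O((|X|+1)^2p^2)=k^{O(1)}$ candidates for the selected pair. Test every combination. Together with the marking, this takes time $2^{O(k^2\log k)}+n^{O(1)}$. □

### 5.2 A Lower Bound on the Running Time

Under ETH, 3-colorability of $N$-vertex graphs of maximum degree four cannot be decided in time $2^{o(N)}$ [4, 11]. Every such graph has a *harmonious* coloring with $O(\sqrt N)$ colors [16], that is, a proper coloring in which no pair of colors appears on two edges. We combine these facts with an edge count of the kind used in [2].

**Theorem 5.** *Assuming ETH, AN cannot be solved in time $2^{o(k^2)}n^{O(1)}$.*

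**Proof:** Let $F$ be such a graph, let $q=O(\sqrt N)$ be the bound from [16], and put $k=3q+1$. The *frame* consists of three disjoint $q$-cliques and an apex adjacent to all their vertices. Let $G$ be the disjoint union of the frame, $F$, and $3q^2-|E(F)|$ isolated edges. It has exactly $\binom k2$ edges.

Suppose $F$ is 3-colorable. Put a vertex with color $i$ and harmonious color $j$ with vertex $j$ of clique $i$. The edges of $F$ then serve distinct non-adjacent pairs of frame vertices, and the isolated edges can serve the remaining pairs. So $\psi(G)\ge k$.

Conversely, a complete coloring with at least $k$ classes has exactly $k$ classes, with exactly one edge between any two. Because of the apex, the frame vertices lie in distinct classes. Every edge of $F$ therefore joins classes belonging to two different cliques, and this 3-colors $F$. □

### 5.3 A Lower Bound on the Kernel Size

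The logarithm in Lemma 4 is also necessary. We show this by packing many instances of the clique problem into one instance of AN with small $k$.

**Lemma 5.** *Let $T_1,T_2$ be disjoint sets of size $N\ge4$, let $1\le d<N$, and put $\ell=\lceil N/2\rceil$. Suppose we are given a graph $F_J$ on $T_2$ for each $d$-subset $J$ of $T_1$. In time $N^{O(d)}$ we can construct $(G,k)$, with $k=O(2^dN^5)$, such that $\psi(G)\ge k$ if and only if some $F_J$ has an $\ell$-clique.*

**Proof:** Call $T_1$ and $T_2$ the *blocks*. The *types* are their elements and one more symbol $\star$.

A set of types is *small* if it has at most $d$ elements of $T_1$ and at most two of $T_2$. A small set is *bad* if it equals $J\cup\{u,v,\star\}$, where $|J|=d$ and $u,v$ are distinct and non-adjacent in $F_J$. All other small sets are *good*. Bad sets are maximal among small sets, so subsets of good sets are good.

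A *choice* $L$ consists of $d$ elements of $T_1$ and $\ell$ elements of $T_2$. A small set is *near* $L$ if it has at most one type outside $L$. Since $\star\notin L$, all sets near $L$ are good exactly when $L\cap T_2$ is a clique of $F_{L\cap T_1}$.

For $y\notin L$, let $R_y$ count the small sets whose only type outside $L$ is $y$. Put $R=\sum_{y\notin L}R_y$, and let $M=O(2^dN^3)$ count all sets near $L$. By symmetry, $R$ and $M$ do not depend on $L$, and $R_y$ is the same for all choices that omit $y$.

*Construction.* The graph $G_0$ has the following vertices and edges.

- There are $M+R_y$ *tokens* of each type $y\ne\star$, and $R_\star$ tokens of type $\star$.
- For each $y\ne\star$ there are a clique $Q_y$ and an independent set $P_y$, both of size $M$. Their unions are $Q$ and $P$. We join $P_y$ completely to every other $P_{y'}$, and to every $Q_{y'}$ with $y'$ in the other block.
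- For each good set $\sigma$ there is a vertex $w_\sigma$, adjacent to all of $P\cup Q$ and to the tokens whose types are not in $\sigma$. These vertices form the independent set $W$.

Fix a choice $L_0$, and call $P_y$ and its vertices *free* if $y\in L_0$. Force the sets $W\cup Q$ and $W\cup P$. For each $y\ne\star$, also force the set $H_y$ consisting of $W$, $Q\setminus Q_y$, the free vertices and the tokens of type $y$.

Put $k_0=(2N+1)M$ and $k=|K|+k_0$. Each of the $2N+2$ forced sets omits only $O(NM)$ vertices, so $k=O(2^dN^5)$. By Lemma 2 we need only consider $k_0$-witnesses of $G_0$ whose sets meet every forced set.

*From a clique to a witness.* Suppose all sets near $L$ are good. For each of these $M$ sets $\sigma$, combine $w_\sigma$ with one token of each type in $\sigma$. This leaves $M$ tokens of each type outside $L\cup\{\star\}$.

Choose a block-preserving permutation $\pi$ with $\pi(L)=L_0$. For each $y\ne\star$, form $M$ disjoint sets. Each has one vertex of $Q_y$, one vertex of $P_{\pi(y)}$ and, if $y\notin L$, one token of type $y$.

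All $k_0$ sets are independent and meet every forced set. Two sets of the second kind are joined within $Q$ or within $P$, and each is joined to every $w_\sigma$. For two sets of the first kind we may assume $\sigma'\not\subseteq\sigma$. Then $w_\sigma$ is adjacent to a token placed with $w_{\sigma'}$.

*From a witness to a clique.* A witness set that meets $W$ avoids $P\cup Q$, and its token types form a good set. Two such sets with the same token types would not be joined, so these good sets are distinct.

Every other witness set meets $Q$ and exactly one $P_y$, and its vertices in $Q$ belong to the block of $y$. Call it *simple* if it has just one vertex of $Q$. Two simple sets meeting the same $P_y$ can be joined only if they use the same clique $Q_{y'}$.

Thus the simple sets associate each non-free $P_y$ with at most one type $y'$, in the block of $y$. Some choice $L$ therefore avoids all these types. A simple set that meets a non-free $P_y$ must meet $H_{y'}$, so it contains a token whose type is outside $L$.

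Among the sets avoiding $W$, let $a_0$ count the simple sets with a free vertex, $a_1$ the other simple sets, and $a_2$ the rest. Among the sets meeting $W$, let $b_0,b_1,b_2$ count those with zero, one, and at least two token types outside $L$. Counting vertices of $Q$, free vertices and tokens with types outside $L$ gives
$$a_0+a_1+2a_2\le2NM,\qquad a_0\le(d+\ell)M,$$
$$a_1+b_1+2b_2\le(2N-d-\ell)M+R.$$
Since the good sets that occur are distinct, we also have
$$2b_0\le2(M-R),\qquad b_1\le R.$$

The five left sides sum to $2k_0$, and so do the five right sides. Hence $b_0=M-R$ and $b_1=R$. Every set near $L$ therefore occurs and is good, which gives the clique. □

A *compression* of AN is a polynomial-time map from instances to strings such that the string determines the answer. A kernel with $v$ vertices gives a compression to $O(v^2)$ bits.

**Theorem 6.**

*(a) AN has no compression to $k^{O(1)}$ bits unless coNP ⊆ NP/poly.*

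*(b) AN has no compression to $O(k^{(\log k)/40})$ bits unless every language in coNP has nondeterministic circuits of size $2^{O(\log^2 n)}$.*

**Proof:** We use the counting argument of Fortnow and Santhanam [9], as refined in [6]. Put $t=\binom Nd$. Suppose that Lemma 5, followed by the compression, maps every $t$-tuple of $N$-vertex graphs to fewer than $t$ bits. Call a graph *negative* if it has no $\lceil N/2\rceil$-clique. Recognizing negative graphs is coNP-complete.

Let $U$ be a nonempty set of negative graphs. There are fewer than $2^t$ possible strings, so one is the image of more than $(|U|/2)^t$ tuples from $U^t$. These tuples involve more than half of the graphs in $U$.

Start with all negative graphs, record this string, remove the graphs involved, and repeat. We obtain at most $N^2$ strings, each meaning "no". A graph is negative exactly when it occurs in a tuple mapped to one of them. Guessing the tuple gives a nondeterministic circuit of size $N^{O(d)}$ for negative graphs.

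For (a), suppose the compression has $O(k^c)$ bits and fix an integer $d>5c$. Its output has $O(N^{5c})<t$ bits for large $N$, and the circuits have polynomial size.

For (b), take $d=\lfloor\log N\rfloor$. Then $k=O(N^6)$, so the output has at most $2^{(0.9+o(1))\log^2N}$ bits. For large $N$ this is less than $t\ge(N/d)^d=2^{(1-o(1))\log^2N}$. □

## 6 Conclusion and Future Work

We obtained two main results. First, the cost of detecting a dead end is governed by the number $r$ of levels it loses. For all cluster-wise constraints it is at most $(r+1)^{O(n)}$, and under ETH this form is optimal for every fixed $r$, even with CL constraints alone. When the gap is unrestricted, ETH implies that listing all partitions is optimal up to a constant in the exponent.

Second, whether CL constraints can halt a dendrogram at $k$ or more clusters can be decided from $k^{O(\log k)}$ points found in polynomial time. This is optimal up to a constant in the exponent under the assumption of Theorem 6(b).

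Some questions remain. Our time bounds in terms of $k$ differ by a factor of $\log k$ in the exponent, and we do not know whether the base in Theorem 1 must be linear in $r$. Our algorithms also diagnose dead ends but do not repair them. A natural next problem is to find the fewest constraints that must be added or dropped to make a constraint set safe.

## References

1. A. Björklund, T. Husfeldt, M. Koivisto. Set partitioning via inclusion-exclusion. *SIAM J. Comput.* 39, 2009.
2. H. L. Bodlaender. Achromatic number is NP-complete for cographs and interval graphs. *Inform. Process. Lett.* 31, 1989.
3. C. A. Christen, S. M. Selkow. Some perfect coloring properties of graphs. *J. Combin. Theory B* 27, 1979.
4. M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, A. Socała. Tight lower bounds on graph embedding problems. *J. ACM* 64, 2017.
5. I. Davidson, S. S. Ravi. Agglomerative hierarchical clustering with constraints: theoretical and empirical results. *PKDD*, 2005.
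6. H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.
7. M. Farber, G. Hahn, P. Hell, D. Miller. Concerning the achromatic number of graphs. *J. Combin. Theory B* 40, 1986.
8. F. V. Fomin, D. Lokshtanov, I. Mihajlin, S. Saurabh, M. Zehavi. Computation of Hadwiger number and related contraction problems: tight lower bounds. *ICALP*, 2020.
9. L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77, 2011.
10. F. Harary, S. Hedetniemi, G. Prins. An interpolation theorem for graphical homomorphisms. *Portugal. Math.* 26, 1967.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
12. S. Jana, S. Saha, S. Saurabh, A. Upasana. Parameterized reunion with achromatic number. *ISAAC*, 2025.
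13. T. Kaiser. Transversals of d-intervals. *Discrete Comput. Geom.* 18, 1997.
14. G. Kortsarz, R. Krauthgamer. On approximating the achromatic number. *SIAM J. Discrete Math.* 14, 2001.
15. A. Máté. A lower estimate for the achromatic number of irreducible graphs. *Discrete Math.* 33, 1981.
16. C. McDiarmid, X. Luo. Upper bounds for harmonious colorings. *J. Graph Theory* 15, 1991.
17. B. Monien. How to find long paths efficiently. *Ann. Discrete Math.* 25, 1985.
18. G. Tardos. Transversals of 2-intervals, a topological approach. *Combinatorica* 15, 1995.
19. S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6, 1977.
20. M. Yannakakis, F. Gavril. Edge dominating sets in graphs. *SIAM J. Appl. Math.* 38, 1980.
21. M. Zaker. Results on the Grundy chromatic number of graphs. *Discrete Math.* 306, 2006.
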